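# Private Diffusion Auctions with Many Items: Welfare Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion auction recruits its bidders through a social network. Jia, Zhang, Liu and Khoussainov made such auctions differentially private for one item and asked for a multi-item counterpart. We give one for any number of items and arbitrary monotone valuations in $[0,1]$. It is incentive compatible and individually rational, and its allocation is $\epsilon$-differentially private. Given a bound $n$ on the number of buyers, its welfare is within a factor $O(\epsilon+\log n)$ of the exponential mechanism with parameter $\epsilon$ run on the whole network.

We then bound how far this can be improved by incentive compatible, individually rational mechanisms that never pay the buyers. For $\epsilon=O(\log n)$, the factor is optimal up to a constant. With $4d^4$ items and $\epsilon\ge16d^2\ln(2d^2)$, every such mechanism, private or not, loses a factor $\Omega(d/\log d)$ on trees of depth at most $d$. A polynomial dependence on $\epsilon$ is therefore unavoidable.

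## 1 Introduction

A seller on a social network can find new bidders by asking the existing ones to invite their friends. Buyers have two reasons to hold back: an invitation creates a competitor, and the published outcome may expose their preferences. Jia et al. [2023] address both with *differentially private diffusion mechanisms* (DPDMs) for a single item.

Their benchmark, EMD, is the exponential mechanism run as if the seller knew every buyer. Their layered DPDM picks one layer of the network at random and runs the exponential mechanism there. On a network of depth $d$ it secures a fraction $\gamma_d\le1/d$ of the welfare of EMD, where $\gamma_d$ is the probability of picking the last layer. Their first open question asks for a DPDM for multi-item auctions.

Several items bring a new obstacle. Items may be complements, so serving one buyer early can ruin the bundles of many buyers whom she later invites. We study the following question:

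> *How much of the exponential mechanism's welfare can a diffusion auction keep when buyers have arbitrary monotone valuations over bundles?*

**Contribution.** We design the **catalogue DPDM**. It shows a buyer about $e^\epsilon$ random bundles and prices the $k$th at $(\ln k)/(2\epsilon)$. The analysis rests on two observations.

- A purchased bundle lies inside a purely random set, apart from $O(\epsilon)$ items per unit of value in expectation.
- EMD can be coupled with a sparse random set so that a random half of its buyers mostly avoid that set.

Complements therefore cost only $O(\epsilon)$, however large the bundles are. Our results, for valuations in $[0,1]$ and non-negative payments, are as follows.

1. The catalogue DPDM is incentive compatible (IC), individually rational (IR) and $\epsilon$-differentially private ($\epsilon$-DP). Given bounds $n$ and $d$ on the size and depth of the network, its ratio to EMD is $O(\epsilon+\min\{d,1+\ln n\})$. Without such bounds, the second term grows by the square of its logarithm. See Section 4.
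2. With enough items, every IC and IR mechanism has ratio $\Omega(d/\log d)$ once $\epsilon\ge16d^2\ln(2d^2)$. In this regime, picking a random layer is optimal up to a factor $O(\log d)$. See Section 5.1.
3. Among IC and IR mechanisms, our ratio $O(\epsilon+\log n)$ is optimal for $\epsilon=O(\log n)$. For mechanisms that ignore deeper bids when serving a buyer, the term $\epsilon$ is optimal up to a factor $O(\log\epsilon)$. See Section 5.2.

For unrestricted mechanisms and large $\epsilon$, a gap remains between $\sqrt\epsilon/\log^{3/2}\epsilon$ and $\epsilon$. The constants in our upper bound are large and have not been optimised.

## 2 Related work

**Differentially private mechanism.** Differential privacy is due to Dwork et al. [2006], and the exponential mechanism to McSherry and Talwar [2007]. Huang and Kannan [2012] give payments that make the latter IC for general valuations and a fixed set of buyers. Hsu et al. [2014] obtain near-optimal allocations under the weaker notion of joint privacy, with large supply. We keep the standard notion and have one copy of each item.

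**Diffusion auction.** The model is due to Li et al. [2017]. Fang et al. [2024] and Li et al. [2024] design combinatorial diffusion auctions without privacy. The former compare their welfare with an auction among the seller's neighbours. Zhang et al. [2026] give randomised single-item and multi-unit mechanisms whose welfare guarantees have an additive term. They also use breadth-first orders, but do not provide privacy. The closest work is Jia et al. [2023]. We know of no earlier multi-item DPDM.

**Techniques.** Serving each buyer with a small probability is a standard device in online combinatorial auctions [Krysta and Vöcking, 2012]. We use the threshold argument for prophet inequalities [Samuel-Cahn, 1984] and coordinate-by-coordinate entropy couplings in the style of Marton [1996]. Covering a set by a random set plus a small remainder resembles the spread lemma [Alweiss et al., 2021]. The link between the logarithm of a sample's index and relative entropy appears in Harsha et al. [2010]. Our main lower bound uses the spine construction for branching processes [Lyons et al., 1995]. Theorem 5.4 adapts the usual hard instance for online independent set; see Halldórsson et al. [2002].

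## 3 Problem formulation

### 3.1 Preliminaries

A seller $s$ owns items $I=\{1,\dots,m\}$. Buyers have distinct integer names. Buyer $i$ has a *profile* $\theta_i=(v_i,r_i)$, where $r_i$ is her set of neighbours and $v_i:2^I\to[0,1]$ is monotone with $v_i(\emptyset)=0$. She reports a valuation $v_i'$ and a set $r_i'\subseteq r_i$. She is *single-minded* if she has one value for all supersets of a bundle $D_i$ and value $0$ otherwise.

Let $N$ be the set of buyers reachable from $s$ along reported edges, and let $n=|N|$. The *layer* $L_\ell$ consists of the buyers at distance $\ell$ from $s$, and the *depth* $d$ is the number of layers. Put
$$n_\ell=\sum_{a\le\ell}|L_a|,\qquad h_\ell=\sum_{a\le\ell}\frac{|L_a|}{n_a},\qquad h=h_d .$$
Comparison with the harmonic series gives $1\le h\le\min\{d,1+\ln n\}$.

**Definition 3.1.** A *mechanism* $M$ maps the seller's neighbour set and the reports of $N$ to random disjoint bundles and non-negative payments for the buyers in $N$. Utility is value minus payment, and is $0$ outside $N$.

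- $M$ is *IC* if, for any fixed reports of the others, reporting $\theta_i$ maximises the expected utility of $i$.
- $M$ is *IR* if the expected utility of a truthful buyer is always non-negative.

As in Jia et al. [2023], buyers are never paid. We write $sw_M(\theta)$ for the expected total value of the allocation when the global profile $\theta$ is reported truthfully.

### 3.2 Privacy and the benchmark

**Definition 3.2.** $M$ is *$\epsilon$-DP* if replacing one reported valuation by any other changes the probability of each allocation by a factor of at most $e^\epsilon$.

For a non-empty $Q\subseteq N$ and $Y\subseteq I$, let $\mathrm{EM}_\epsilon(Q,Y)$ choose a partition $(X_i)_{i\in Q}$ of $Y$, with empty parts allowed, with probability proportional to $\exp(\epsilon\sum_{i\in Q}v_i(X_i))$. The benchmark EMD is $\mathrm{EM}_\epsilon(N,I)$, and $S^*=S^*(\theta)$ denotes its expected welfare. For $m=1$ this is the benchmark of Jia et al. with their linear score.

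**Definition 3.3.** $M$ has *ratio* $\rho$ on a class of profiles if $S^*(\theta)\le\rho\cdot sw_M(\theta)$ throughout the class.

We write $\mathrm{KL}$ for relative entropy and $x_+$ for $\max\{x,0\}$. The law $\mu_{R,\lambda}$ includes each item of $R$ independently with probability $\lambda$.

**Lemma 3.4.** *Let $X$ be drawn from EMD.*

*(a) The relative entropy of $X$ from the uniform assignment of items to buyers is at most $\epsilon S^*$.*

*(b) For fixed $Q$, given $Y=\bigcup_{i\in Q}X_i$, the bundles $(X_i)_{i\in Q}$ have law $\mathrm{EM}_\epsilon(Q,Y)$.*

*(c) If the bundles $D_i$, $i\in P$, are disjoint, then $S^*\ge\sum_{i\in P}\big(v_i(D_i)-|D_i|(\ln n)/\epsilon\big)$.*

*Proof.* Let $F(\beta)$ be the logarithm of the mean of $\exp(\beta\sum_iv_i(X_i))$ under the uniform assignment. On $[0,\infty)$ it is convex and non-negative, with $F(0)=0$ and $F'(\epsilon)=S^*$. The relative entropy in (a) equals $\epsilon S^*-F(\epsilon)$. Part (b) holds because the weights factorise over buyers. For (c), convexity gives $S^*\ge F(\epsilon)/\epsilon$, and the uniform assignment delivers every $D_i$ with probability $n^{-\sum|D_i|}$. ∎

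## 4 Catalogue DPDM

A private mechanism cannot simply hand a buyer her favourite bundle, because each bundle she might receive must remain possible under every valuation. The catalogue DPDM, CAT, lets her choose only among random bundles. Its prices rise with the number of draws needed to find the chosen bundle.

Fix $\epsilon>0$ and a non-increasing function $\gamma:(0,\infty)\to[0,\infty)$ with $\int_0^\infty\gamma\le1$. Define
$$K=\max\{1,\lfloor e^\epsilon\rfloor-1\},\qquad c_k=\frac{\ln k}{2\epsilon},$$
$$\lambda_\ell=\min\Big\{1,\frac3{n_\ell}\Big\},\qquad q_\ell=\min\Big\{\frac{\gamma(h_\ell)}{48},\frac1{2880\,\epsilon}\Big\}.$$
CAT starts with the unsold set $R=I$. It visits the buyers layer by layer, in order of name within a layer. It treats $i\in L_\ell$ as follows.

**(1) Activation.** Buyer $i$ is *active* with probability $q_\ell$, independently of everything else. An inactive buyer receives and pays nothing, and the remaining steps are skipped.

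**(2) Construction of the catalogue.** Draw $B_1,\dots,B_K$ independently from $\mu_{R,\lambda_\ell}$.

**(3) Allocation and payment.** With probability $1/2$, set $\kappa=1$. Otherwise let $\kappa$ be the smallest $k$ maximising $v_i'(B_k)-c_k$. Give $B_\kappa$ to $i$, charge her $c_\kappa$, and remove $B_\kappa$ from $R$.

The coins and catalogues are not published. CAT makes at most $e^\epsilon$ value queries per buyer, which is polynomial in $n$ when $\epsilon=O(\log n)$.

**Example 4.1.** For $\epsilon=\ln4$ there are three entries, priced at $0$, $0.25$ and about $0.40$. Suppose an active single-minded buyer values $\{1,2\}$ at $0.9$, and her catalogue is $\{1\},\{2,3\},\{1,2,4\}$. With probability $1/2$ she gets $\{1\}$ for free. Otherwise she buys $\{1,2,4\}$. She keeps the useless item $4$, since trimming the bundle would reveal what she wants.

**Lemma 4.2.** *CAT is IC and IR, even for each fixed outcome of its coins.*

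*Proof.* Let $i\in L_\ell$. No shortest path to a buyer at distance at most $\ell$ uses an edge leaving $i$. Her report therefore does not affect $L_1,\dots,L_\ell$, the treatment of earlier buyers, her activation or her catalogue. When her report is used, the truth selects her best entry. Entry $1$ is free, so her utility is non-negative. ∎

**Lemma 4.3.** *CAT is $\epsilon$-DP. The guarantee for buyer $i$ persists if all other buyers' payments are published too.*

*Proof.* If $K=1$, valuations are never used. Suppose $K\ge2$. The probability of the published outcome is a product with one factor per buyer, conditional on the earlier bundles. Only the factor of $i$ depends on $v_i'$. With $\mu=\mu_{R,\lambda_\ell}$, her factor for bundle $B$ is
$$(1-q_\ell)\mathbf 1[B=\emptyset]+q_\ell\,\nu(B),\qquad\text{where}\quad \tfrac12\mu(B)\le\nu(B)\le\tfrac{1+K}2\mu(B).$$
The lower bound comes from the forced choice $\kappa=1$, and the upper bound is a union bound. So this factor changes by a multiple of at most $1+K\le e^\epsilon$. ∎

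We turn to welfare, assuming truthful reports. For $i\in L_\ell$, let
$$U_i(R)=\mathbf E\max_{k\le K}\big(v_i(B_k)-c_k\big),\qquad B_k\sim\mu_{R,\lambda_\ell}.$$
This is non-negative and monotone in $R$. We need three lemmas, proved in Appendices A–C. The first says that a catalogue competes with the exponential mechanism on the unsold items.

**Lemma 4.4.** *Let $R,Y\subseteq I$ and $i\in Q\cap L_\ell$, with $\lambda_\ell\ge1/|Q|$. If $X\sim\mathrm{EM}_\epsilon(Q,Y)$, then*
$$\mathbf E\big[v_i(X_i)\mathbf 1[X_i\subseteq R]\big]\le8U_i(R).$$

The second says that a random set nearly covers the sold items.

**Lemma 4.5.** *Condition on the set $A$ of active buyers. Let $S_A$ be the conditional expected welfare of CAT, and let $R$ be the final unsold set. For some $\delta\le\delta(A):=2\sum_\ell|A\cap L_\ell|\lambda_\ell$, the run can be coupled with $W\sim\mu_{I,\delta}$ so that*
$$\mathbf E\,|(I\setminus R)\setminus W|\le5\epsilon S_A .$$

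The third says that half of the benchmark can nearly avoid a random set.

**Lemma 4.6.** *Let $n\ge2$ and $\delta\le1/4$. Let $Q$ be a uniformly random set of $\lfloor n/2\rfloor$ buyers, let $X$ be an independent draw from EMD, and put $Y=\bigcup_{i\in Q}X_i$. Then $(Q,Y)$ can be coupled with $W\sim\mu_{I,\delta}$ so that*
$$\mathbf E\,|Y\cap W|\le\frac{40\,\delta\epsilon S^*}{1+\ln n}.$$

**Theorem 4.7.** *CAT is IC, IR and $\epsilon$-DP. For any number of items, any monotone valuations in $[0,1]$, and any network with $\gamma(h)>0$,*
$$S^*\le\Big(\frac{192}{q_d}+60\epsilon\Big)sw_{\mathrm{CAT}}=O\Big(\epsilon+\frac1{\gamma(h)}\Big)sw_{\mathrm{CAT}}.$$

*Proof.* By Lemmas 4.2 and 4.3, only the inequality remains. Write $S=sw_{\mathrm{CAT}}$. If $n=1$, then $S=q_1S^*$, so assume $n\ge2$.

Let $R$ be the final unsold set, and put $\Phi=\sum_iU_i(R)$. The set available to buyer $i$ contains $R$ and is independent of her own coins. She is active and gets her best entry with probability at least $q_d/2$. Hence
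$$S\ge\frac{q_d}2\,\mathbf E\Phi.\tag{1}$$

Put $\delta_0=\min\{1/4,\ (1+\ln n)/(240\epsilon)\}$, and call $A$ *good* if $\delta(A)\le\delta_0$. Since $\gamma$ is non-increasing, $\sum_\ell\gamma(h_\ell)(h_\ell-h_{\ell-1})\le1$. Therefore
$$\mathbf E\,\delta(A)\le6\sum_\ell q_\ell(h_\ell-h_{\ell-1})\le\min\Big\{\frac18,\frac h{480\epsilon}\Big\}\le\frac{\delta_0}2 .$$
By Markov's inequality, $A$ is good with probability at least $1/2$.

Fix a good $A$, and make three draws in turn:

1. Draw the run and $W$ as in Lemma 4.5.
2. Draw $(Q,Y)$ from its conditional law given $W$ in the coupling of Lemma 4.6.
3. Draw a fresh $X\sim\mathrm{EM}_\epsilon(Q,Y)$.

By Lemma 3.4(b),
$$\mathbf E\sum_{i\in Q}v_i(X_i)=\frac{\lfloor n/2\rfloor}nS^*\ge\frac{S^*}3 .$$
The bundles $X_i$ partition $Y$, so at most $|Y\setminus R|$ of them fail to lie in $R$. Each is worth at most $1$. By the two couplings,
$$\mathbf E|Y\setminus R|\le\mathbf E|Y\cap W|+\mathbf E|(I\setminus R)\setminus W|\le\frac{S^*}6+5\epsilon S_A .$$
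Every $\lambda_\ell$ is at least $\min\{1,3/n\}\ge1/|Q|$. Applying Lemma 4.4 conditionally on $(Q,Y,R)$ gives
$$8\,\mathbf E[\Phi\mid A]\ge\mathbf E\sum_{i\in Q}v_i(X_i)\mathbf 1[X_i\subseteq R]\ge\frac{S^*}6-5\epsilon S_A .$$
For every other $A$, the quantity $8\mathbf E[\Phi\mid A]+5\epsilon S_A$ is non-negative. Averaging over $A$ yields $8\mathbf E\Phi+5\epsilon S\ge S^*/12$. Now apply (1). ∎

**Corollary 4.8.** *Given a bound $\bar h\ge h$, CAT achieves ratio $O(\epsilon+\bar h)$. Without any information about the network, it achieves ratio $O(\epsilon+h\ln^2(h+e))$.*

*Proof.* For the first claim, take $\gamma=1/\bar h$ on $(0,\bar h]$ and $0$ elsewhere. For the second, take $\gamma(x)=1/\big((x+e)\ln^2(x+e)\big)$. ∎

## 5 Lower bounds

None of the bounds in this section assumes that the mechanism is private. They hold even if it knows $\epsilon$ and the stated bounds on size and depth.

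### 5.1 Complements force a polynomial loss

Lower bounds for online auctions do not transfer directly. A diffusion mechanism sees the whole reported network, so it can refuse to serve a buyer who appears to have stopped the diffusion. We use a random tree in which a buyer who hides a neighbour looks like a typical buyer.

**Theorem 5.1.** *Let $d\ge2$, $m=4d^4$ and $\epsilon\ge16d^2\ln(2d^2)$. Consider trees of depth at most $d$ with at most $2d^2$ single-minded buyers, whose values lie in $[1/2,1]$. If an IC and IR mechanism with non-negative payments has ratio $\rho$ on this class, then*
$$\rho\ge\frac d{8e\,(4\lceil\log_2d\rceil+1)}.$$

*Proof.* Put $\bar n=2d^2$ and $T=\lceil\log_2d\rceil$. The items are the ordered pairs in $[\bar n]^2$.

**(1) The profiles.** Let $\tau$ be a rooted tree with at most $\bar n$ nodes. Its root is the seller's only neighbour, and each node's neighbours are its children. Form a random profile $\theta(\tau)$ as follows. Give the nodes uniformly random distinct names in $[\bar n]$. Buyer $i$ wants
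$$D_i=\{(i,j):j\in[\bar n]\}\cup\{(a,i):a\text{ is a proper ancestor of }i\text{ in }\tau\}.$$
Her value is $(1+g_i/T)/2$, where the *grades* $g_i\in\{0,\dots,T\}$ are independent and $\Pr[g_i\ge t]=2^{-t}$ for $0\le t\le T$.

A buyer's bundle meets that of each ancestor, while distinct leaves want disjoint bundles. Deleting a subtree changes no remaining valuation.

Let $u(\tau,i)$ be the expected utility of node $i$, and let $w(\tau,i)$ be the probability that she receives all of $D_i$. Both are averaged over names, grades and the mechanism's coins. Set both to $0$ if $|\tau|>\bar n$.

**(2) Winning implies utility.** Let $u_t$ and $w_t$ be these quantities conditional on $g_i=t$. A buyer of grade $t+1$ may report grade $t$, so IC and IR give
$$u_{t+1}\ge u_t+\frac{w_t}{2T}\ge\frac{w_t}{2T}.$$
Also $\Pr[g_i=t+1]\ge\Pr[g_i=t]/2$ for $t<T$, and $\Pr[g_i=T]\le1/d$. Averaging over the grade gives
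$$w(\tau,i)\le4T\,u(\tau,i)+\frac1d .\tag{2}$$

**(3) The random tree.** Now let $\tau$ be random. The root has depth $1$, each node of depth below $d$ has an independent Poisson(1) number of children, and nodes of depth $d$ have none. Thus $\mathbf E|\tau|=d$.

Separately, take a path $i_1,\dots,i_d$. At each $i_\ell$, root an independent copy of this branching process started at depth $\ell$. Let $\tau_\ell$ consist of $i_1,\dots,i_\ell$ and their copies. For every non-negative, isomorphism-invariant $f$,
$$\mathbf E\sum_{i\in\tau}f(\tau,i)=\sum_{\ell=1}^d\mathbf E f(\tau_\ell,i_\ell).\tag{3}$$
Indeed, $k\Pr[Z=k]=\Pr[Z=k-1]$ for $Z\sim\mathrm{Poisson}(1)$. So summing over a distinguished child of a node has the same expectation as adding one distinguished child to its usual offspring. Applying this $\ell-1$ times shows that the nodes of depth $\ell$ contribute $\mathbf Ef(\tau_\ell,i_\ell)$.

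**(4) The mechanism's welfare.** Fix $\tau_1\subset\dots\subset\tau_d$. We claim that $\sum_\ell u(\tau_\ell,i_\ell)\le1$. Let $k$ be the last index with $|\tau_k|\le\bar n$. If there is none, the sum is $0$.

For $\ell<k$, buyer $i_\ell$ can hide $i_{\ell+1}$ in $\theta(\tau_k)$. The reported profile is then distributed as $\theta(\tau_\ell)$. Hence, for all $\ell\le k$,
$$u(\tau_\ell,i_\ell)\le u(\tau_k,i_\ell)\le w(\tau_k,i_\ell).$$
The first inequality is IC. The second holds because values are at most $1$ and payments are non-negative. The bundles of $i_1,\dots,i_k$ meet pairwise, so $\sum_{\ell\le k}w(\tau_k,i_\ell)\le1$. This proves the claim.

By (3), $\mathbf E\sum_{i\in\tau}u(\tau,i)\le1$. By (2),
$$\mathbf E\big[sw_M(\theta(\tau));\ |\tau|\le\bar n\big]\le\mathbf E\sum_{i\in\tau}w(\tau,i)\le4T+1 .$$

**(5) The benchmark's welfare.** Node $i_\ell$ is a leaf of $\tau_\ell$ with probability at least $1/e$. Independently, the copies rooted at $i_1,\dots,i_{\ell-1}$ have expected total size at most $d^2$. Their total size is thus below $\bar n$ with probability at least $1/2$. By (3),
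$$\mathbf E\big[\text{number of leaves of }\tau;\ |\tau|\le\bar n\big]\ge\frac d{2e}.$$
Since $|D_i|\le2\bar n$ and $\epsilon\ge8\bar n\ln\bar n$, Lemma 3.4(c) shows that $S^*$ is at least a quarter of the number of leaves. Therefore $d/(8e)\le\rho(4T+1)$. ∎

For large $\epsilon$, the largest admissible $d$ gives a lower bound of $\Omega(\sqrt\epsilon/\log^{3/2}\epsilon)$ with at most $\epsilon$ buyers. As $S^*$ is at most the optimal welfare, the theorem also gives $\Omega(\sqrt n/\log n)$ against the optimum with at most $n$ buyers.

The dependence on depth is tight up to the logarithm. This follows from a direct extension of the layered DPDM, which uses a larger privacy parameter than CAT.

**Proposition 5.2.** *Given a bound $d$ on the depth, there is an IC, IR and $4\epsilon$-DP mechanism with ratio $2d$.*

The proof is in Appendix D.

### 5.2 Optimality of the catalogue DPDM

An elementary single-item example accounts for the term $\log n$.

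**Lemma 5.3.** *Let $\epsilon>0$ and $m=1$. If an IC and IR mechanism with non-negative payments has ratio $\rho$ on paths with at most $n$ buyers, then $\rho\ge\sum_{i\le n}1/i$.*

*Proof.* Take $0<\eta<1$, and give the $i$th buyer value $v_i=\eta^{2(n-i)}$. Suppose she invites nobody and bids $\eta v_i$, and let $w_i$ be her winning probability. In the reported profile her bid is the highest, so $S^*\ge\eta v_i/i$. The mechanism's welfare there is at most $w_i\eta v_i+\eta^2v_i$. Hence $w_i\ge1/(\rho i)-\eta$.

By IR in the reported profile, this deviation earns her at least $(1-\eta)w_iv_i$. By IC and non-negative payments, she wins the truthful auction with probability at least $(1-\eta)w_i$. These probabilities sum to at most $1$. Let $\eta\to0$. ∎

Together with Corollary 4.8, this shows that the best ratio of an IC, IR and $\epsilon$-DP mechanism is $\Theta(\log n)$ whenever $\epsilon=O(\log n)$. In that range, arbitrary complements cost only a constant factor more than a single item.

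Call a mechanism *causal* if, on each fixed network, the law of a buyer's bundle does not depend on valuations in deeper layers. CAT is causal, and so is any mechanism that auctions the items within a randomly chosen layer.

**Theorem 5.4.** *Let $d\ge2$ and $\epsilon\ge2d\ln(2d)$. On profiles with $2d$ buyers and $d(d-1)$ items, no causal mechanism has ratio below $d/4$. For large $\epsilon$, this gives a lower bound of $\Omega(\epsilon/\log\epsilon)$.*

*Proof.* Layer $\ell$ contains buyers $(\ell,0)$ and $(\ell,1)$, and consecutive layers are completely joined. The items are the triples $(\ell,c,\ell')$ with $1\le\ell<\ell'\le d$ and $c\in\{0,1\}$. Draw independent fair bits $b_1,\dots,b_d$. Buyer $(\ell,c)$ is single-minded, with value $1$ for the $d-1$ items
$$\{(\ell,c,\ell'):\ell'>\ell\}\cup\{(\ell',b_{\ell'},\ell):\ell'<\ell\}.$$
The buyers $(\ell,1-b_\ell)$ want disjoint bundles, so $S^*\ge d/2$ by Lemma 3.4(c).

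The buyers $(\ell,b_\ell)$ conflict pairwise, so at most one of them is satisfied. By causality, the probability of satisfying $(\ell,c)$ depends only on $b_1,\dots,b_{\ell-1}$. The expected welfare is therefore twice the expected number of satisfied buyers $(\ell,b_\ell)$, and so is at most $2$. ∎

## 6 Conclusion and future work

The catalogue DPDM answers the multi-item question of Jia et al. for all monotone valuations in $[0,1]$, with a ratio that does not depend on the number of items. Without rewards, its worst-case ratio over networks with at most $n$ buyers is optimal up to a constant for $\epsilon=O(\log n)$. Three questions remain. (1) Can a non-causal mechanism approach ratio $\sqrt\epsilon$ for large $\epsilon$? (2) Can rewards for invitations overcome Theorem 5.1 without a deficit? (3) What is the right dependence on $\epsilon$ for subadditive valuations?

## References

- R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
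- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Y. Fang, M. Zhang, J. Liu and B. Khoussainov. Meta-mechanisms for combinatorial auctions over social networks. arXiv:2408.04555, 2024.
- M. Halldórsson, K. Iwama, S. Miyazaki and S. Taketomi. Online independent sets. *Theoretical Computer Science*, 2002.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.
- J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. *STOC*, 2014.
- Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *FOCS*, 2012.
- F. Jia, M. Zhang, J. Liu and B. Khoussainov. Differentially private diffusion auction: The single-unit case. arXiv:2302.07072, 2023. Conference version: Incentivising diffusion while preserving differential privacy, *UAI*, 2023.
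- P. Krysta and B. Vöcking. Online mechanism design (randomized rounding on the fly). *ICALP*, 2012.
- B. Li, D. Hao, D. Zhao and T. Zhou. Mechanism design in social networks. *AAAI*, 2017.
- X. Li, M. Li, Y. Cao and D. Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.
- R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
- K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 1996.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 1984.
- X. Zhang, Z. Li, Y. Cao, Y. Huang and H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

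# Appendix

## A Proof of Lemma 4.4

Let $V=v_i(B)$ with $B\sim\mu_{R,\lambda_\ell}$.

**Bounding the benchmark.** Let $\nu=\mathrm{EM}_\epsilon(Q,Y)$, and let $\nu_0$ be the same law with $v_i$ replaced by $0$. The normalising constant of $\nu$ is at least that of $\nu_0$, so
$$\nu(X)\le e^{\epsilon v_i(X_i)}\nu_0(X).$$
Under $\nu_0$, moving an item from $i$ to any other buyer cannot lower the weight, since valuations are monotone. Given the owners of all other items, an item therefore goes to $i$ with probability at most $1/|Q|\le\lambda_\ell$. By averaging, the same holds given only the owners of earlier items. Revealing the items in order, we can couple $X\sim\nu_0$ with $B$ so that $X_i\cap R\subseteq B$.

For any $t\ge0$, the function $\varphi(x)=(x-t)_+e^{\epsilon x}$ is non-negative and non-decreasing. Hence
$$\mathbf E_\nu\big[v_i(X_i)\mathbf 1[X_i\subseteq R]\big]\le t+\mathbf E_{\nu_0}\varphi\big(v_i(X_i\cap R)\big)\le t+\mathbf E\varphi(V).\tag{4}$$

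**Bounding the catalogue.** Put $V_k=v_i(B_k)$ and $Z_k=V_k\mathbf 1[k\le e^{\epsilon V_k}]$. If $Z_k>0$, then $c_k\le V_k/2$. Entry $1$ is free, so $U_i(R)\ge\frac12\mathbf E\max_kZ_k$.

By continuity, we can choose $t\ge0$ with $t=\sum_{k\le K}\mathbf E(Z_k-t)_+$. Let $a=\Pr[\max_kZ_k\le t]$. Select the first $k$ with $Z_k>t$, if there is one. Each index is reached with probability at least $a$, independently of its own value. Thus
$$\mathbf E\max_kZ_k\ge(1-a)t+a\sum_k\mathbf E(Z_k-t)_+=t .$$
Finally, $K\ge e^\epsilon/3$, $V\le1$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Therefore
$$t=\mathbf E\big[(V-t)_+\min\{K,\lfloor e^{\epsilon V}\rfloor\}\big]\ge\tfrac13\mathbf E\varphi(V).$$
The right side of (4) is at most $4t\le8U_i(R)$. ∎

## B Proof of Lemma 4.5

Consider an active buyer $i\in L_\ell$, and condition on everything drawn before her turn. Let $R_i$ be the set then unsold. Write $\lambda=\lambda_\ell$ and $\mu=\mu_{R_i,\lambda}$, and let $\nu$ be the law of her bundle $B_\kappa$.

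**Her payment bounds her relative entropy.** On the support of $\mu$, define
$$f_k(B)=\frac{\Pr[\kappa=k,\ B_k=B]}{\mu(B)}\in[0,1],\qquad f=\sum_kf_k=\frac\nu\mu .$$
For a given total $f$, the sum $\sum_kf_k\ln k$ is smallest when the lowest indices are filled first. It is therefore at least $\int_0^f\ln\lceil x\rceil\,dx$. For $x>1$ we have $1+\ln x\le\frac52\ln\lceil x\rceil$. So when $f>1$,
$$f\ln f=\int_1^f(1+\ln x)\,dx\le\frac52\sum_kf_k\ln k .$$
The same bound is trivial when $f\le1$. Taking the mean under $\mu$, and using that her utility is never negative,
$$\mathrm{KL}(\nu\|\mu)\le\tfrac52\mathbf E\ln\kappa=5\epsilon\,\mathbf Ec_\kappa\le5\epsilon\,\mathbf Ev_i(B_\kappa).\tag{5}$$

**Relative entropy bounds the uncovered items.** We couple $B_\kappa$ with $W_i\sim\mu_{I,\min\{1,2\lambda\}}$. If $\lambda\ge1/2$, take $W_i=I$.

Otherwise, reveal the items of $R_i$ in order. Let $b_j$ be the conditional probability that $j\in B_\kappa$, given which earlier items belong to $B_\kappa$. Draw a fresh uniform $\xi_j\in[0,1]$. Put $j$ in $B_\kappa$ if $\xi_j\le b_j$, and in $W_i$ if $\xi_j\le2\lambda$. Items outside $R_i$ join $W_i$ independently with probability $2\lambda$.

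The variational inequality $\mathrm{KL}(P\|P')\ge\mathbf E_Pg-\ln\mathbf E_{P'}e^g$, with $g(x)=x$, gives
$$\mathrm{KL}\big(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(\lambda)\big)\ge b-\ln(1+(e-1)\lambda)\ge b-2\lambda .$$
Relative entropy is also non-negative. By the chain rule,
$$\mathbf E|B_\kappa\setminus W_i|=\sum_j\mathbf E(b_j-2\lambda)_+\le\mathrm{KL}(\nu\|\mu).\tag{6}$$

Carry out this construction for the active buyers in turn. The conditional law of $W_i$ does not depend on the past, so the sets $W_i$ are independent. Their union $W$ has law $\mu_{I,\delta}$ for some $\delta\le\delta(A)$. Summing (5) and (6) over $i\in A$ proves the lemma. ∎

## C Proof of Lemma 4.6

Let $a_{ij}$ be the probability under EMD that item $j$ goes to buyer $i$, given the owners of items $1,\dots,j-1$. Put $\alpha_j=\sum_{i\in Q}a_{ij}$.

**The coupling.** Draw $Q$, then process the items in order. Given the past, draw the owner of $j$ from $(a_{ij})_{i\in N}$, and put $j$ in $W$ with probability $\delta$. Couple these two draws so that the events $j\in Y$ and $j\in W$ overlap as little as possible. Both $(Q,X)$ and $W$ then have the required laws. The overlap has conditional probability $(\alpha_j+\delta-1)_+$. Since $\delta\le1/4$,
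$$\mathbf E|Y\cap W|\le\delta\sum_j\Pr[\alpha_j>3/4].\tag{7}$$

**Few items have large $\alpha_j$.** The set $Q$ is independent of $X$. Given $X$, the sum $\alpha_j$ has mean $|Q|/n\le1/2$ and variance
$$\frac{|Q|(n-|Q|)}{n(n-1)}\sum_i\Big(a_{ij}-\frac1n\Big)^2\le\frac12\sum_i\Big(a_{ij}-\frac1n\Big)^2 .$$
By Chebyshev's inequality,
$$\Pr[\alpha_j>3/4]\le8\,\mathbf E\sum_i(a_{ij}-1/n)^2.\tag{8}$$

Put $p=1/n$ and $\psi(a)=a\ln(a/p)-a+p$ for $a\in[0,1]$. Taylor's formula gives
$$\psi(a)=(a-p)^2\int_0^1\frac{1-x}{p+x(a-p)}\,dx .$$
The integral is smallest at $a=1$. There it is at least $1/2$, because the denominator is at most $1$. It also equals $\psi(1)/(1-p)^2\ge\ln n-1$. So it is at least $\frac45\cdot\frac12+\frac15(\ln n-1)=(1+\ln n)/5$.

By the chain rule, $\sum_j\mathbf E\sum_i\psi(a_{ij})$ is the relative entropy in Lemma 3.4(a). Hence
$$\sum_j\mathbf E\sum_i(a_{ij}-1/n)^2\le\frac{5\epsilon S^*}{1+\ln n}.$$
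Combining this with (7) and (8) proves the lemma. ∎

## D Proof of Proposition 5.2

Choose $\ell\in\{1,\dots,d\}$ uniformly. If $L_\ell$ is non-empty, allocate by $\mathrm{EM}_\beta(L_\ell,I)$ with $\beta=2\epsilon$. Charge each $i\in L_\ell$ the amount
$$\mathbf Ev_i'(X_i)-\beta^{-1}\ln(Z/Z_{-i}),$$
where $Z$ is the normalising constant and $Z_{-i}$ is its value when $v_i'$ is replaced by $0$.

Huang and Kannan [2012] show that these payments make the exponential mechanism IC and IR in expectation for a fixed set of buyers. They are non-negative by Jensen's inequality, since $Z_{-i}/Z=\mathbf Ee^{-\beta v_i'(X_i)}$. A buyer's invitations do not affect her own layer, so the whole mechanism is IC and IR. Changing one valuation changes each weight, and also $Z$, by a factor of at most $e^\beta$. The allocation is therefore $4\epsilon$-DP.

Define $F_Y$ as in the proof of Lemma 3.4, for buyers $L_\ell$ and items $Y$. Monotone valuations give $F_I\ge F_Y$. By convexity and non-negativity,
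$$F_I'(2\epsilon)\ge\frac{F_I(2\epsilon)}{2\epsilon}\ge\frac{F_Y(2\epsilon)}{2\epsilon}\ge\frac{F_Y(\epsilon)+\epsilon F_Y'(\epsilon)}{2\epsilon}\ge\frac{F_Y'(\epsilon)}2 .$$
Average over the set $Y$ that EMD gives to $L_\ell$. By Lemma 3.4(b), the auction on $L_\ell$ earns at least half the expected value that this layer receives under EMD. Averaging over $\ell$ gives welfare at least $S^*/(2d)$. ∎
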